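# Understanding the Role of Interaction in Locally Private PCA and Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private protocols become slower and harder to deploy with every round of interaction, so it is important to know what each round buys. For mean estimation, one round is already optimal. For principal component analysis (PCA), where the signal lies in the covariance, the answer has remained open. In this work, we determine it up to absolute constants. Consider the $d$-dimensional spiked Gaussian model with spike strength $\lambda\le 1/2$ and privacy parameter $\varepsilon\le 1$. Reaching error $\alpha$ in $r$ rounds takes
$$\Theta\Big(\frac{d^2}{\varepsilon^2\lambda^2}\Big[r\big((d/\alpha)^{1/r}-1\big)+\frac1\alpha\Big]\Big)$$
users. The dependence on the dimension is thus $d^3$ without interaction, $d^{2+1/r}$ for fixed $r$, and $d^2\log d$ with unlimited interaction. The lower bound covers fully interactive protocols, and an efficient protocol with one bit per user attains it. We further obtain the exact exponent of $d$, for every fixed number of rounds, in all regular Gaussian single-index models.

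## 1 Introduction

Local differential privacy (LDP) lets a server learn from users who do not trust it, because every user randomizes a record before releasing anything about it (Kasiviswanathan et al., 2011). For basic tasks such as estimating means and histograms, the optimal procedures collect a single batch of reports, and adapting later queries to earlier answers does not improve the rate (Duchi et al., 2018; Duchi & Rogers, 2019).

However, most algorithms that learn features are iterative. Each iteration requires another broadcast and another wait for responses. This has made the necessity of interaction a central question about the local model (Kasiviswanathan et al., 2011; Smith et al., 2017; Joseph et al., 2019).

The question is still poorly understood for standard statistical problems. Butucea et al. (2023) showed that a second round helps in estimating a quadratic functional, and Acharya et al. (2022) showed that interaction helps for sparse means. Joseph et al. (2020) separated larger numbers of rounds using a problem derived from communication complexity. None of these results gives the sample complexity of an estimation problem as a function of the number of rounds. For PCA, the most basic feature learning task, we know of no earlier proof that interaction is needed at all.

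We resolve the question for PCA by tracking the Fisher information of the transcript. When the signal lies in the covariance, a query is informative only to the extent that it is already aligned with the hidden direction. Its alignment is in turn limited by the information collected in earlier rounds. These two facts give a recursion that every protocol obeys and that a private power method attains.

Our contributions are the following.

- **The Round–Sample Trade-off for PCA.** We determine the sample complexity jointly in the dimension, accuracy, spike strength, privacy parameter and number of rounds. Every additional round lowers the exponent of $d$, and order $\log d$ rounds are needed to reach the optimum at constant accuracy.
- **Consequences for Classification and Communication.** The same trade-off governs the classification of two Gaussians that differ only in covariance. It also governs PCA from one-bit messages without privacy.
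- **A Characterization for Single-Index Models.** For every generative exponent $k$ and fixed number of rounds, we find the exact exponent of $d$. The value of additional rounds depends on the parity of $k$.

## 2 Related Work

**Interaction in Local Privacy.** Kasiviswanathan et al. (2011) separated interactive from non-interactive learning using a variant of parity. Daniely & Feldman (2019) and Dagan & Feldman (2020) gave separations for linear classifiers under worst-case distributions. Joseph et al. (2019; 2020) showed that querying a user repeatedly can be more powerful than querying each user once, so lower bounds for the two models must be distinguished. Other separations concern pairwise statistics (Ghazi et al., 2024) and spectral densities (Butucea et al., 2025). Gopi et al. (2020) gave multi-round protocols for hypothesis selection and a stronger lower bound for one round.

**Private PCA and Fisher Information.** Cai et al. (2024) studied the spiked model with a trusted curator. Wang & Xu (2020) studied non-interactive locally private PCA for data of bounded norm. Barnes et al. (2020) bounded the Fisher information of private messages uniformly over the parameter. Such uniform bounds do not depend on the number of rounds. We instead average over the parameter and use a logarithmic Sobolev inequality, as in the Bayesian Cramér–Rao bounds of Aras et al. (2019).

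**Adaptive Search for a Hidden Direction.** The closest ideas come from oracle models. Simchowitz et al. (2018) bounded the growth of alignment under matrix–vector queries, and Kacham & Woodruff (2023) proved round lower bounds for matrix sensing. Lattimore & Hao (2021) found a gap between $d^3$ and $\tilde O(d^2)$ for non-adaptive and adaptive bandit phase retrieval. Rajaraman et al. (2024) derived information recursions for ridge bandits. Our lower bounds share their strategy of alternating between information and alignment, but must handle arbitrary randomizers and repeated queries.

Our protocol is a noisy power method (Hardt & Price, 2014) driven by the one-point gradient estimate of Flaxman et al. (2005), much like the bandit algorithms of Huang et al. (2021). The hidden-direction models and their Hermite expansions follow Diakonikolas et al. (2017) and Damian et al. (2024). Our queries for $k\ge3$ are bounded analogues of the smoothing and partial-trace estimators of Damian et al. (2023; 2024).

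## 3 Problem Setup

This section defines the data, the protocols that our lower bounds cover, and the protocol that attains them.

**Notations.** We write $\mathbb S$ for the unit sphere of $\mathbb R^d$ and $\pi$ for its uniform probability measure. Gradients in $u\in\mathbb S$ are tangential. The orthonormal Hermite polynomials are $h_j$. For a symmetric tensor $T$, the contraction of $l$ indices with $u$ is $T[u^{\otimes l}]$, and $\|T\|$ is the Frobenius norm. The constants $c,C>0$ may change from line to line, and $\asymp$ denotes equality up to such constants.

**Definition 1 (Data Generation Model).** Let $P$ be a known distribution of a pair $(z,y)$ with $z\in\mathbb R$. For $u\in\mathbb S$, a record $Z=(x,y)\sim P_u$ is generated in two steps.

1. Draw $(z,y)\sim P$.
2. Set $x=zu+x_\perp$, where $x_\perp$ is an independent standard Gaussian vector in $u^\perp$.

The null distribution is $P_0=\mathcal N(0,I_d)\otimes P_y$. Let $\zeta_j(y)=\mathbb E_P[h_j(z)\mid y]$. The *generative exponent* $k$ is the least $j\ge1$ with $\zeta_j\ne0$.

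The *spiked model* has no label and $z\sim\mathcal N(0,1+\lambda)$, so that $P_u=\mathcal N(0,I_d+\lambda uu^\top)$. Gaussian single-index models are the case $z\sim\mathcal N(0,1)$.

**Definition 2 (Locally private protocol).** Users $1,\dots,n$ hold independent records $Z_i\sim P_u$. The transcript $\Pi_0$ consists of public randomness. In round $s=1,\dots,r$, every user $i$ independently draws a possibly empty message $o_{s,i}$ from a density $q_{s,i}(\cdot\mid Z_i,\Pi_{s-1})$. Appending these messages gives $\Pi_s$. The output is a function of $\Pi_r$. The protocol is $\varepsilon$-LDP if, for every user, transcript and pair of records $Z,Z'$,
$$\prod_{s\le r}q_{s,i}(o_{s,i}\mid Z,\Pi_{s-1})\le e^{\varepsilon}\prod_{s\le r}q_{s,i}(o_{s,i}\mid Z',\Pi_{s-1}).$$

This is the fully interactive model. A user may speak in every round, and only the whole transcript must be private. Integrating out a user's last messages shows that the inequality also holds for every prefix of the rounds.

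**Sample complexity.** Let $n_r(\alpha)$ be the least $n$ for which some $r$-round $\varepsilon$-LDP protocol outputs $\hat u\in\mathbb S$ with $1-\langle u,\hat u\rangle^2\le\alpha$, with probability at least $2/3$ for every $u$.

**One-bit power method.** Fix a scale $a\le1/2$ and queries $\phi_\xi(Z)\in[-1,1]$ indexed by vectors $\|\xi\|\le1$. Draw $v_0\sim\pi$ and use a fresh group of users in each round. In round $s$, user $i$ receives an independent public vector $w_i\sim\pi$ and sends $o_i\in\{\pm1\}$. The message and the server's update are given by
$$\mathbb E[o_i\mid Z_i,w_i,v_{s-1}]=\frac\varepsilon3\,\phi_{a(v_{s-1}+w_i)}(Z_i),\qquad v_s=\frac{\sum_i o_iw_i}{\|\sum_i o_iw_i\|}.\tag{1}$$
The output is the last iterate. The protocol is $\varepsilon$-LDP for $\varepsilon\le1$, since $\frac{1+\varepsilon/3}{1-\varepsilon/3}\le e^\varepsilon$. For the spiked model we take
$$a=\tfrac12,\qquad \phi_\xi(x)=-e^{(\|\xi\|^2-1)/2}\cos\langle\xi,x\rangle.\tag{2}$$

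## 4 Main Results

We first treat PCA and then general hidden-direction models. All results use the following condition.

**Condition 1.**

(a) The privacy parameter satisfies $0<\varepsilon\le1$.

(b) The exponent $k$ is finite. The distribution $P$ has a square-integrable density with respect to $\mathcal N(0,1)\otimes P_y$, and $\Lambda^2:=\sum_{j\ge1}j^2\,\mathbb E\zeta_j(y)^2<\infty$.

Part (b) holds for binary single-index models whose link $\mathbb P(y=1\mid z)$ is nonconstant and has two derivatives of polynomial growth. In the spiked model, $\zeta_j=\lambda^{j/2}(j-1)!!/\sqrt{j!}$ for even $j$ and $\zeta_j=0$ for odd $j$. Hence $k=2$ and $\Lambda^2\le12\lambda^2$ when $\lambda\le1/2$.

Define $\Phi_r(t)=r(t^{1/r}-1)$. As $r$ grows, it decreases from $t-1$ to $\log t$.

**Theorem 1 (Round–sample trade-off for PCA).** *There is an absolute constant $d_0$ such that, in the spiked model, for all $d\ge d_0$, $r\ge1$, $\varepsilon\in(0,1]$ and $\lambda,\alpha\in(0,1/2]$,*
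$$n_r(\alpha)\asymp\frac{d^2}{\varepsilon^2\lambda^2}\Big[\underbrace{\Phi_r(d/\alpha)}_{\text{search cost}}+\underbrace{1/\alpha}_{\text{refinement cost}}\Big].$$
*The implied constants are absolute, and the protocol (1)–(2) attains the upper bound.*

**Remark 1 (The value of a round).** Take $\alpha$ constant.

1. **Every round helps polynomially.** For fixed $r$, the dependence on the dimension is $d^{2+1/r}$.
2. **A logarithm is unavoidable.** Any number of rounds requires $\Omega(d^2\log d/(\varepsilon\lambda)^2)$ users. The logarithmic cost of starting the power method at random is therefore inherent in the problem.
3. **Logarithmically many rounds are needed.** The ratio $\Phi_r(d)/\log d$ stays bounded if and only if $r=\Omega(\log d)$.

**Corollary 1 (Classification and one-bit messages).** *Take parameters as in Theorem 1.*

1. *Let $y$ be uniform on $\{0,1\}$ and $x\mid y\sim\mathcal N(0,I_d+y\lambda uu^\top)$. Consider producing a classifier of any form with accuracy at least $1/2+\lambda/20$, with probability $2/3$. For $r$-round $\varepsilon$-LDP protocols this takes $\Theta(d^2\Phi_r(d)/(\varepsilon\lambda)^2)$ users.*
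2. *Replace privacy by the requirement that each user speaks at most once and sends one bit. Then Theorem 1 holds with $\varepsilon$ replaced by $1$.*

For general models, let $S_j=\sum_{0\le i<j}(k-1)^i$, with $0^0=1$, and define
$$\gamma_{k,r}=\begin{cases}\dfrac1{2S_r},&k\text{ odd},\\[3mm]\displaystyle\min_{0\le j<r}\frac{1+(k-1)^j}{2\big((r-j)(k-1)^j+S_j\big)},&k\text{ even}.\end{cases}$$

**Theorem 2 (General hidden-direction models).** *Under Condition 1, for every fixed $r$ and all sufficiently large $d$,*
$$n_r(1/2)\asymp\frac{d^{\,k/2+1+\gamma_{k,r}}}{\varepsilon^2}.$$
*The implied constants and the threshold on $d$ depend only on $P$ and $r$. The protocol (1) attains the upper bound with suitable queries.*

**Remark 2 (The role of parity).** The table lists the exponent of $d$.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | limit |
|---|---|---|---|---|---|
| $k=1$ | 2 | 2 | 2 | 2 | 2 |
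| $k=2$ | 3 | 5/2 | 7/3 | 9/4 | 2 |
| $k=3$ | 3 | 8/3 | 18/7 | 38/15 | 5/2 |
| $k=4$ | 4 | 7/2 | 23/7 | 16/5 | 3 |

Interaction lowers the exponent exactly when $k\ge2$, that is, when the conditional means carry no signal. For odd $k\ge3$, the excess $\gamma_{k,r}$ decays exponentially in $r$. For even $k$, it lies between $1/(2r)$ and $1/r$.

**Remark 3 (Comparison with earlier bounds).** In the spiked model, a Fisher information bound that is uniform in $u$, as in Barnes et al. (2020), yields only the refinement cost. At constant accuracy, Theorem 1 exceeds that bound by a factor of order $d$ for one round, $d^{1/r}$ for fixed $r$, and $\log d$ for unlimited rounds.

## 5 Conclusion

We determined how the number of rounds affects the sample complexity of locally private PCA, and extended the characterization to regular single-index models. Locating a direction that is absent from the means requires gradual alignment, and each round can increase that alignment by only a limited amount. Our results do not cover large $\varepsilon$, strong or multiple spikes, or noiseless real-valued labels. For $k\ge3$, they do not cover a number of rounds that grows with $d$.

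## Impact Statement

This work is theoretical. Its bounds may help designers of private data collection systems weigh latency against the number of participants.

## A Key Lemmas

**Lemma 1.** *Let $\rho\ge0$ be $1$-Lipschitz on $\mathbb S$ with $\int\rho^2d\pi\le4/d$. Every Lipschitz function $g$ satisfies*
$$\int\rho^2g^2\,d\pi\le\frac Cd\int g^2\,d\pi+\frac C{d^2}\int\|\nabla g\|^2\,d\pi.$$

*Proof.* The logarithmic Sobolev inequality on the sphere (Mueller & Weissler, 1982) states that $\operatorname{Ent}_\pi(g^2)\le\frac2{d-1}\int\|\nabla g\|^2d\pi$. Let $\bar\rho=\int\rho\,d\pi$. By Herbst's argument, $\rho-\bar\rho$ is sub-Gaussian with variance proxy $1/(d-1)$. Thus $f=\frac{d-1}4(\rho-\bar\rho)^2$ satisfies $\int e^fd\pi\le\sqrt2$. The variational formula for entropy gives
$$\int fg^2d\pi\le\operatorname{Ent}_\pi(g^2)+\log\sqrt2\int g^2d\pi.$$
Combine these bounds with $\rho^2\le2(\rho-\bar\rho)^2+8/d$. ∎

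For $\phi\in L^2(P_0)$, let $\|\phi\|$ be its norm in that space and set $F_\phi(u)=\mathbb E_{P_u}\phi$. Let $T_j$ be the $j$-th Hermite coefficient of $\phi$ in $x$. This is the symmetric $j$-tensor with entries in $L^2(P_y)$ such that
$$T_j[u^{\otimes j}](y)=\mathbb E_{x\sim\mathcal N(0,I_d)}[\phi(x,y)h_j(\langle u,x\rangle)]\qquad(u\in\mathbb S).$$
Parseval's identity gives $\sum_j\|T_j\|^2=\|\phi\|^2$. For $0\le l\le k-1$, define
$$D_l(\phi,u)=\sum_{j\ge k}\|T_j[u^{\otimes l}]\|^2.$$

**Lemma 2.** *The function $F_\phi$ is continuously differentiable, and*
$$\max\big\{|F_\phi(u)-\mathbb E_{P_0}\phi|^2,\ \|\nabla F_\phi(u)\|^2\big\}\le\Lambda^2D_{k-1}(\phi,u)\le\Lambda^2\|\phi\|^2.$$
*If $k=2$, then $D_1(\phi,u)=u^\top M_\phi u$ with $M_\phi\succeq0$ and $\operatorname{tr}M_\phi\le\|\phi\|^2$.*

*Proof.* We have $dP_u/dP_0=1+\sum_{j\ge k}\zeta_j(y)h_j(\langle u,x\rangle)$. Therefore
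$$F_\phi(u)=\mathbb E_{P_0}\phi+\sum_{j\ge k}\big\langle\zeta_j,T_j[u^{\otimes j}]\big\rangle_{L^2(P_y)}.$$
Contraction with a unit vector does not increase the norm. So the $j$-th term and its gradient both have size at most $j\|\zeta_j\|\,\|T_j[u^{\otimes(k-1)}]\|$. Cauchy–Schwarz gives the stated bounds and the uniform convergence of both series. Finally, $u\mapsto\|T_j[u]\|^2$ is a nonnegative quadratic form with trace $\|T_j\|^2$. ∎

For Theorem 2, let $p=0$ if $k$ is odd and $p=1$ if $k$ is even. Define $G(X)=\max\{X^p,X^{k-1}\}$.

**Lemma 3.** *Let $\nu$ be a measure on $L^2(P_0)$ with $\int\|\phi\|^2d\nu\le V$. There is a function $\rho$ satisfying the hypotheses of Lemma 1 such that, for every $X\ge d^{-1/2}$,*
$$\rho(u)^2\le\frac{4X}{\sqrt d}\quad\Longrightarrow\quad\int D_{k-1}(\phi,u)\,d\nu\le C_kV\,d^{-(k-1)/2}G(X).$$

*Proof.* Let $T$ be a real symmetric $l$-tensor. By Wick's formula, $\int T[u^{\otimes l}]^2d\pi$ is a sum over pairings of $2l$ indices, divided by $d(d+2)\cdots(d+2l-2)$. A pairing with $b\le\lfloor l/2\rfloor$ pairs inside each copy of $T$ contributes the squared norm of the $b$-fold trace of $T$. This is at most $d^b\|T\|^2$.

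Put $N_l(u)=(\int D_l(\phi,u)d\nu)^{1/2}$. Applying the preceding bound for each value of the uncontracted indices and of $y$ gives $\int N_l^2d\pi\le C_kVd^{-\lceil l/2\rceil}$. By Markov's inequality, after enlarging $C_k$, the closed set
$$\mathcal G=\{u\in\mathbb S:\ N_l(u)^2\le C_kVd^{-\lceil l/2\rceil}\text{ for all }l\le k-1\}$$
has measure at least $1/2$.

Let $\rho$ be the Euclidean distance to $\mathcal G$. It is $1$-Lipschitz, so its variance is at most $1/(d-1)$. It vanishes on $\mathcal G$, so $(\int\rho\,d\pi)^2\le\frac12\int\rho^2d\pi$. Hence $\int\rho^2d\pi\le2/(d-1)\le4/d$.

Write $u=u'+w$ with $u'\in\mathcal G$ and $\|w\|=\rho(u)$. The binomial expansion gives $N_{k-1}(u)\le\sum_l\binom{k-1}lN_l(u')\rho(u)^{k-1-l}$. Under the hypothesis on $\rho(u)$,
$$N_{k-1}(u)^2\le C_kV\max_{0\le l\le k-1}d^{-\lceil l/2\rceil}\big(X/\sqrt d\big)^{k-1-l}.$$
Since $X\ge d^{-1/2}$, a term with odd $l$ is at most the term with $l-1$. A term with even $l$ equals $d^{-(k-1)/2}X^{k-1-l}$, and $p\le k-1-l\le k-1$. ∎

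**Lemma 4.** *Let $\gamma=\gamma_{k,r}$, and define $\theta_0=-1/2$ and $d^{\theta_s}=d^\gamma G(d^{\theta_{s-1}})$. Then $-1/2<\theta_1\le\dots\le\theta_r=1/2$.*

*Proof.* The recursion reads $\theta_s=\gamma+\max\{p\theta_{s-1},(k-1)\theta_{s-1}\}$. This map is nondecreasing and $\theta_1>\theta_0$, so the sequence is nondecreasing. For odd $k$, we have $\theta_s=\gamma S_s$ for $s\ge1$.

For even $k$, the recursion uses slope $1$ while the sequence is negative and slope $k-1$ afterwards. Switching slopes at any other time cannot give a larger value. Hence
$$\theta_r=\max_{0\le j<r}\Big\{(k-1)^j\big((r-j)\gamma-\tfrac12\big)+\gamma S_j\Big\}.$$
In both cases the definition of $\gamma_{k,r}$ gives $\theta_r=1/2$. ∎

## B Lower Bound Analysis

Draw $u\sim\pi$. In this section, $\mathbb E$ averages over $u$ and the transcript. The symbol $\mathbb E_0$ averages over the transcript when all records have law $P_0$.

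### B.1 Fisher Information of the Transcript

Number the messages $t=1,\dots,nr$, round by round. Let $\mathcal F_t$ be generated by $\Pi_0$ and the first $t$ messages. Define
$$\phi_{s,i}(Z)\propto\prod_{s'\le s}q_{s',i}(o_{s',i}\mid Z,\Pi_{s'-1}),\qquad\mathbb E_{P_0}\phi_{s,i}=1.$$
Then $\phi_{0,i}=1$, and privacy gives $e^{-\varepsilon}\le\phi_{s,i}\le e^\varepsilon$.

Let message $t$ be sent by user $i$ in round $s$, and abbreviate $\phi=\phi_{s-1,i}$ and $\phi'=\phi_{s,i}$. The likelihood of the transcript factorizes over users. So, given $\mathcal F_{t-1}$, the law of $Z_i$ is its original law reweighted by $\phi$. If $Z_i\sim P_0$, the message has conditional density $Q_t(o)=\mathbb E_{P_0}[\phi\,q_{s,i}(o\mid\cdot,\Pi_{s-1})]$. If $Z_i\sim P_u$, it has conditional density $Q_t(o)F_{\phi'}(u)/F_\phi(u)$.

Let $\nu_t$ be the law of $\delta=\phi'-\phi$ under $Q_t$. It has mean zero. Define the cost and the score of the message by
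$$\kappa_t=\int\|\delta\|^2d\nu_t,\qquad\sigma_t=\nabla\log\frac{F_{\phi'}(u)}{F_\phi(u)}.$$
Both $\nu_t$ and $\kappa_t$ are determined by $\Pi_{s-1}$.

**Lemma 5.** *We have $\kappa_t\le8$ and $\mathbb E\sum_t\kappa_t\le9n\varepsilon^2$. Moreover, $\mathbb E[\sigma_t\mid u,\mathcal F_{t-1}]=0$ and*
$$\mathbb E\big[\|\sigma_t\|^2\mid u,\mathcal F_{t-1}\big]\le C(\Lambda^2+\Lambda^4)\int D_{k-1}(\delta,u)\,d\nu_t.$$

*Proof.* The first bound follows from $|\delta|\le e-e^{-1}$.

For the second, fix $u$ and $i$. Suppose that $Z_i\sim P_0$ while all other records have law $P_u$. Then $(\phi_{s,i})_s$ is a martingale in $L^2(P_0)$. The expected total cost of user $i$ is therefore the expectation of $\|\phi_{r,i}-1\|^2$, which is at most $(e^\varepsilon-1)^2$. The true transcript has density $F_{\phi_{r,i}}(u)\le e^\varepsilon$ with respect to this one, and $e^\varepsilon(e^\varepsilon-1)^2\le9\varepsilon^2$.

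For the score, write
$$\sigma_t=\frac1{F_{\phi'}}\Big(\nabla F_\delta-F_\delta\frac{\nabla F_\phi}{F_\phi}\Big).$$
Its product with $F_{\phi'}/F_\phi$ is linear in $\delta$, so its conditional mean is zero. We have $F_\phi,F_{\phi'}\in[e^{-1},e]$ and $\mathbb E_{P_0}\delta=0$. Lemma 2 gives $\|\nabla F_\phi\|\le e\Lambda$ and bounds both $F_\delta^2$ and $\|\nabla F_\delta\|^2$ by $\Lambda^2D_{k-1}(\delta,u)$. The last claim follows. ∎

Set $V=900n\varepsilon^2$. Starting with the first message that would take the total cost above $V$, replace all messages by empty ones. Costs are known before each round, so the result is still an $r$-round protocol. By Markov's inequality, it differs from the original with probability at most $0.01$. **From now on, $\sum_t\kappa_t\le V$ always holds, and the success probability is at least $0.65$.**

For a stopping time $\tau$ of $(\mathcal F_t)$, let $L_\tau(u)$ be the likelihood ratio of the stopped transcript against the null. It is the product of the ratios $F_{\phi'}/F_\phi$ over $t\le\tau$. By Lemma 5, the Fisher information satisfies
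$$J_\tau:=\mathbb E\|\nabla\log L_\tau(u)\|^2=\mathbb E\sum_{t\le\tau}\|\sigma_t\|^2<\infty.$$
Put $B_\tau=1+J_\tau/d$. We omit the subscript for the whole transcript.

Let $M\succeq0$ be $\mathcal F_\tau$-measurable, with $\operatorname{tr}M\le H$ for a fixed number $H>0$. Apply Lemma 1 with $\rho=(u^\top Mu/H)^{1/2}$ and $g=\sqrt{L_\tau}$, and take $\mathbb E_0$. This gives
$$\mathbb E[u^\top Mu]\le\frac{CH}d\,B_\tau.\tag{3}$$

**Lemma 6.** *Let $d\ge8$ and $\alpha\le1/2$. If $1-\langle u,\hat u\rangle^2\le\alpha$ with probability at least $1/2$, then $J\ge(d-7)^2/(8\alpha)$.*

*Proof.* Fix the transcript and let $f(u)=1-\langle u,\hat u\rangle^2$. On the sphere, $\|\nabla f\|^2=4f(1-f)$ and $\Delta f=2d(1-f)-2$. Put $\mathbf X=\nabla f/(f+\alpha)$ and $Y=(1-f)/(f+\alpha)$. Then $\|\mathbf X\|^2\le4Y$ and $1/(f+\alpha)\le Y+1$. Hence
$$\operatorname{div}\mathbf X=\frac{\Delta f}{f+\alpha}-\|\mathbf X\|^2\ge(2d-6)Y-2.$$
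Integration by parts and Cauchy–Schwarz give
$$\mathbb E\operatorname{div}\mathbf X=-\mathbb E\langle\nabla\log L,\mathbf X\rangle\le2\sqrt{J\,\mathbb EY}.$$
By assumption, $\mathbb EY\ge1/(8\alpha)\ge1/4$. Therefore $(2d-14)\mathbb EY\le2\sqrt{J\,\mathbb EY}$, which proves the claim. ∎

### B.2 Proof of the Lower Bound in Theorem 1

Let $K=n\varepsilon^2\lambda^2/d^2$ and $M_t=\int M_\delta\,d\nu_t$. Lemmas 2 and 5 give
$$\mathbb E\big[\|\sigma_t\|^2\mid u,\mathcal F_{t-1}\big]\le C\lambda^2u^\top M_tu,\qquad\operatorname{tr}M_t\le\kappa_t.\tag{4}$$
We prove three bounds:
$$J\le CKd^2,\qquad B\le(5+CK/r)^r,\qquad B\le2^{1+CK}.\tag{5}$$
The first follows by summing (4), since $\sum_t\kappa_t\le V$.

For the other two, fix $H\ge8$. Assign message $t$ to cell $\max\{1,\lceil(\kappa_1+\dots+\kappa_t)/H\rceil\}$. Each cell has total cost at most $H+8\le2H$. Let $\tau(s,j)$ be the last message whose round is at most $s$ and whose cell is at most $j$, or $0$ if there is none. This is a stopping time because $\kappa_{t+1}$ is $\mathcal F_t$-measurable. Write $B(s,j)=B_{\tau(s,j)}$, and let $M(s,j)$ be the sum of $M_t$ over the messages in round $s$ and cell $j$.

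**Bound for $r$ rounds.** The matrix $M(s,j)$ is $\mathcal F_{\tau(s-1,j)}$-measurable. Indeed, if $\tau(s-1,j)$ is the end of round $s-1$, then $\Pi_{s-1}$ determines it, and otherwise it is zero. By (3) and (4), there is an absolute constant $C_1$ such that
$$B(s,j)\le1+\eta\sum_{s'=1}^s\sum_{j'=1}^jB(s'-1,j'),\qquad\eta=\frac{C_1\lambda^2H}{d^2}.$$
We claim that $B(s,j)\le2^j(2+4\eta)^s$. This holds for $s=0$, where $B(0,j)=1$. By induction on $s$, the right side is at most
$$1+\eta\cdot2^{j+1}\cdot2(2+4\eta)^{s-1}\le2^j(2+4\eta)^s.$$
Choose $H=8+V/r$, so that there are at most $r$ cells. For large $d$, we get $B\le(4+8\eta)^r\le(5+CK/r)^r$.

**Bound for any number of rounds.** Now choose $H=d^2/(2C_1\lambda^2)$, so that $\eta=1/2$. This value is at least $8$ for large $d$. The matrix $\sum_sM(s,j)$ is $\mathcal F_{\tau(r,j)}$-measurable and has trace at most $2H$. By (3) and (4),
$$B(r,j)\le B(r,j-1)+\tfrac12B(r,j).$$
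Thus each cell at most doubles $B$, starting from $B(r,0)=1$. There are at most $1+V/H\le1+CK$ cells. This proves (5).

**Combining the bounds.** Lemma 6 gives $J\ge cd^2/\alpha$, and hence $B\ge cd/\alpha$, where we may take $c\le1$. For large $d$, (5) implies
$$K\ge\frac{c'}\alpha,\qquad5+\frac{CK}r\ge c\,(d/\alpha)^{1/r},\qquad K\ge c'\log(d/\alpha).$$
If $(d/\alpha)^{1/r}\ge10/c$, the middle inequality gives $K=\Omega(\Phi_r(d/\alpha))$. Otherwise $\Phi_r(d/\alpha)\le(10/c)\log(d/\alpha)$, because $e^x-1\le xe^x$, and the last inequality gives the same conclusion. ∎

### B.3 Proof of the Lower Bound in Theorem 2

For $k\ge3$, information grows faster than linearly in the squared alignment. We therefore cut off the unlikely event of unusually high alignment.

Suppose that $n\varepsilon^2\le c_0d^{k/2+1+\gamma_{k,r}}$. We will choose a large constant $A\ge1$ and then a small constant $c_0\le A^{1-k}$. Below, $C$ depends on $P$ and $r$ but not on $A$ or $c_0$.

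For each round $s$, apply Lemma 3 to the sum of the measures $\nu_t$ in that round. This gives a function $\rho_s$ determined by $\Pi_{s-1}$. With $\theta_s$ from Lemma 4, define
$$b_s^2=A\,d^{\theta_{s-1}-1/2},\qquad\chi_s=\prod_{s'=1}^s\min\big\{1,(2-\rho_{s'}/b_{s'})_+\big\},\qquad g_s=\chi_s\sqrt{L_{ns}}.$$
In particular, $\chi_0=g_0=1$. Since $b_s^2\ge1/d$, we have $\|\nabla\chi_s\|\le r\sqrt d$ almost everywhere.

**Information after the cutoff.** Let $s(t)$ be the round of message $t$. Wherever $\chi_s>0$,
$$\nabla\log L_{ns}=\sum_{t\le ns}\mathbf 1\{\rho_{s(t)}(u)\le2b_{s(t)}\}\,\sigma_t.$$
Each indicator is determined by $u$ and $\mathcal F_{t-1}$, so the summands on the right are orthogonal. Apply Lemma 5, and then Lemma 3 with $X=Ad^{\theta_{s'-1}}$ in round $s'$. We obtain
$$\begin{aligned}\mathbb E_0\int\|\nabla g_s\|^2d\pi&\le2\,\mathbb E\|\nabla\chi_s\|^2+\tfrac12\mathbb E\big[\chi_s^2\|\nabla\log L_{ns}\|^2\big]\\&\le Cd+CVd^{-(k-1)/2}\sum_{s'=1}^sG(Ad^{\theta_{s'-1}})\\&\le Cd+Cc_0A^{k-1}d^{3/2+\theta_s}.\end{aligned}$$
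The last step uses $G(AX)\le A^{k-1}G(X)$ and Lemma 4. Now let $\rho$ be determined by $\Pi_s$ and satisfy the hypotheses of Lemma 1. That lemma gives
$$\mathbb E[\chi_s^2\rho^2]\le\frac Cd+Cc_0A^{k-1}d^{\theta_s-1/2}.\tag{6}$$

**The cutoff removes little mass.** We have $\chi_s^2-\chi_{s+1}^2\le\chi_s^2\rho_{s+1}^2/b_{s+1}^2$. Apply (6) with $\rho=\rho_{s+1}$. Since $\theta_s\ge-1/2$ and $c_0A^{k-1}\le1$, this gives $\mathbb E[\chi_s^2-\chi_{s+1}^2]\le C/A$. Choose $A$ so large that $\mathbb E\chi_r^2\ge0.9$.

The protocol achieves $\langle u,\hat u\rangle^2\ge1/2$ with probability at least $0.65$. Hence $\mathbb E[\chi_r^2\langle u,\hat u\rangle^2]\ge1/4$. On the other hand, (6) with $\rho=|\langle u,\hat u\rangle|$ and $\theta_r=1/2$ bounds this quantity by $C/d+Cc_0A^{k-1}$. This is a contradiction when $c_0$ is small and $d$ is large. ∎

## C Protocol Analysis

### C.1 Progress in One Round

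Fix $u$ and write $m_s=\langle u,v_s\rangle$. The density of $\sqrt d\,m_0$ is at most $0.4$ for $d\ge3$. Thus $m_0^2\ge1/(100d)$ with probability at least $0.9$.

**Lemma 7.** *Suppose that $\mathbb E_{P_u}\phi_\xi=\psi(\langle u,\xi\rangle)$ for a smooth function $\psi$. Let $W$ be the first coordinate of a uniform point in the unit ball. Condition on $v_{s-1}$, let round $s$ use $n_s$ users, and put*
$$\mu=\frac{\varepsilon a}{3d}\,\mathbb E\,\psi'\big(a(m_{s-1}+W)\big),\qquad R_s=\frac{n_s\mu^2}8.$$
*With probability at least $1-\frac2d-\frac1{2dR_s}$, we have $m_s^2\ge\frac{R_s}{1+R_s}\ge\frac12\min\{1,R_s\}$.*

*Proof.* By the divergence theorem, $\int wf(w)\,d\pi(w)$ equals $1/d$ times the average of the Euclidean gradient of $f$ over the ball. Hence $\mathbb E[o_iw_i]=\mu u$.

Let $\bar w=n_s^{-1}\sum_io_iw_i$. The variance of $\langle u,\bar w\rangle$ is at most $1/(n_sd)$. By Chebyshev's inequality, $|\langle u,\bar w\rangle|\ge|\mu|/2$ except with probability $1/(2dR_s)$.

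Let $e_i$ be the projection of $o_iw_i$ onto $u^\perp$. These vectors are independent and centered, with norm at most $1$ and covariance at most $I_d/d$. Therefore $\sum_{i\ne j}\langle e_i,e_j\rangle$ has mean zero and variance at most $2n_s^2/d$. Except with probability $2/d$, it follows that $\|\sum_ie_i\|^2\le2n_s$.

On both events, the squared component of $\bar w$ along $u$ is at least $R_s$ times its squared orthogonal component. ∎

### C.2 Proof of the Upper Bound in Theorem 1

For the queries (2), the Gaussian characteristic function gives $\psi(t)=-e^{-1/2}e^{-\lambda t^2/2}$. The derivative $\psi'$ is odd, and $\psi''\ge\lambda/5$ on $[-1,1]$. So the map $m\mapsto\mathbb E\psi'((m+W)/2)$ vanishes at $0$ and has slope at least $\lambda/10$ on $[-1,1]$. Hence
$$R_s\ge K_sm_{s-1}^2\qquad\text{whenever}\qquad n_s\ge\frac{CK_sd^2}{\varepsilon^2\lambda^2}.$$

Use $r'=\min\{r,\lceil\log d\rceil\}$ rounds, and let $Q=1000(d/\alpha)^{1/r'}$. Take $K_s=2Q$ for $s<r'$ and $K_{r'}=2Q+2/\alpha$. On the events of Lemma 7, induction gives
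$$m_s^2\ge\min\Big\{\frac12,\frac{Q^s}{100d}\Big\}\qquad(s<r').$$
It follows that $R_{r'}\ge\min\{1/\alpha,Q^{r'}/(50d)\}=1/\alpha$, so $1-m_{r'}^2\le\alpha$.

Along this induction, $dR_s\ge\min\{d,1000^s/50\}$. The total failure probability is therefore at most
$$0.1+\frac{3r'}d+\sum_{s\ge1}\frac{25}{1000^s},$$
which is below $1/3$ for large $d$.

It remains to bound $\sum_sK_s=2r'Q+2/\alpha$. If $r'=r$, then $(d/\alpha)^{1/r}\ge e^{1/2}$, so $r(d/\alpha)^{1/r}\le3\Phi_r(d/\alpha)$. Otherwise $r'=\lceil\log d\rceil$, and the AM–GM inequality gives
$$r'(d/\alpha)^{1/r'}\le e\,r'\alpha^{-1/r'}\le e\,(r'-1+1/\alpha)\le e\,\big(\Phi_r(d/\alpha)+1/\alpha\big).$$
This gives the claimed number of users in both cases. ∎

### C.3 Proof of the Upper Bound in Theorem 2

**Bounded queries.** Define
$$U_{\omega,\xi}(x)=\frac{\exp(\mathrm i\omega\|x\|^2/2+\mathrm i\langle\xi,x\rangle)}{\mathbb E_{P_0}\exp(\mathrm i\omega\|x\|^2/2+\mathrm i\langle\xi,x\rangle)}.$$
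The denominator has modulus at least $(1+\omega^2)^{-d/4}e^{-\|\xi\|^2/2}$. Thus $|U_{\omega,\xi}|\le C_k$ for $|\omega|\le k/\sqrt d$ and $\|\xi\|\le1$.

Under $P_u$, the factors involving $x_\perp$ cancel in expectation. So $\mathbb E_{P_u}[\operatorname{sgn}\zeta_k(y)\,U_{\omega,\xi}(x)]=\Psi(\omega,\langle u,\xi\rangle)$, where
$$\Psi(\omega,t)=\frac{\mathbb E_P\big[\operatorname{sgn}\zeta_k(y)\,e^{\mathrm i\omega z^2/2+\mathrm itz}\big]}{\mathbb E_{z\sim\mathcal N(0,1)}\,e^{\mathrm i\omega z^2/2+\mathrm itz}}.$$
This function does not depend on $d$. It is smooth because Condition 1 implies that $z$ has all moments.

For $(j,l)\ne(0,0)$, the derivative $\partial_\omega^j\partial_t^l\Psi(0,0)$ is the expectation of $\operatorname{sgn}\zeta_k(y)$ times a polynomial in $z$. That polynomial has degree $2j+l$, leading coefficient $\mathrm i^{j+l}2^{-j}$ and Gaussian mean zero. The derivative therefore vanishes when $2j+l<k$. When $2j+l=k$, it equals $\mathrm i^{k-j}2^{-j}\sqrt{k!}\,\mathbb E|\zeta_k|$. By Taylor's theorem, for $2j<k$ and $|t|\le1$,
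$$\mathrm i^{j-k}\,\partial_\omega^j\partial_t\Psi(0,t)=\beta_jt^{k-1-2j}+O(|t|^{k-2j}),\qquad\beta_j>0.$$

Let $j_*=(k-1-p)/2$ and $\omega=a^2/\sqrt d$, where $a$ is a small constant chosen below. Using finite differences in $\omega$, define
$$\phi_\xi(x,y)=c_k\operatorname{sgn}\zeta_k(y)\,\operatorname{Re}\sum_{j\in\{0,j_*\}}\mathrm i^{j-k}\sum_{b=0}^j(-1)^{j-b}\binom jbU_{b\omega,\xi}(x).$$
Here $c_k>0$ is chosen so that $|\phi_\xi|\le1$. Lemma 7 applies, with
$$\psi'(t)=c_k\sum_{j\in\{0,j_*\}}\omega^j\Big(\beta_jt^{k-1-2j}+O(|t|^{k-2j})+\mathbf 1\{j>0\}\,O(\omega)\Big).$$

**Size of the signal.** Let $m=m_{s-1}$ satisfy $|m|\ge1/(10\sqrt d)$, and substitute $t=a(m+W)$. Since $W$ is symmetric, $\mathbb E(m+W)^l/m^l\ge1$ for every integer $l\ge0$. The exponents $k-1$ and $p$ have the same parity, so the main terms have the same sign. The term with index $j$ has expectation of size at least $c_k\beta_j\omega^j(a|m|)^{k-1-2j}$.

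For the errors, $\mathbb E|m+W|^l\le C_l|m|^l$ and $\omega\le10a(a|m|)^p$. Each error is thus at most $Ca$ times the corresponding main term. Fixing $a$ small gives
$$|\mu|\ge\frac{c\varepsilon}d\big(|m|^{k-1}+d^{-j_*/2}|m|^p\big),\qquad\text{and so}\qquad\sqrt d\,R_s\ge\frac{c\,n_s\varepsilon^2}{d^{k/2+1}}\,G\big(\sqrt d\,m_{s-1}^2\big).$$

**Iteration.** Take $n_s=\lceil Cd^{k/2+1+\gamma_{k,r}}/\varepsilon^2\rceil$ with $C$ large. Suppose that $\sqrt d\,m_{s-1}^2\ge d^{\theta_{s-1}}/100$. This holds for $s=1$ with probability at least $0.9$, and it implies the required lower bound on $|m_{s-1}|$.

By the recursion in Lemma 4, $R_s\ge d^{\theta_s-1/2}$. Since $-1/2<\theta_s\le1/2$, Lemma 7 gives $m_s^2\ge\frac12d^{\theta_s-1/2}$ with probability $1-o(1)$. The induction therefore continues, and at $s=r$ it gives $m_r^2\ge1/2$. ∎

## D Proof of Corollary 1

### D.1 Proof of Statement 1

This model has $k=2$ and $\Lambda^2\le6\lambda^2$, so the bounds (5) apply. For the output classifier $\hat y$, let $\phi(x,y)=\mathbf 1\{\hat y(x)=y\}-1/2$. Then $\mathbb E_{P_0}\phi=0$, and success means $F_\phi(u)\ge\lambda/20$.

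By Lemma 2, success implies $u^\top M_\phi u\ge c$, where $\operatorname{tr}M_\phi\le1/4$. Inequality (3) then gives $B\ge cd$. The last two bounds in (5) imply $K=\Omega(\Phi_r(d))$, as in Section B.2.

For the upper bound, run the protocol of Section C.2 with $\alpha=1/2$ and ignore the labels. This only halves $\psi'$. Given an output $v$ with $\langle u,v\rangle^2\ge1/2$, predict $\mathbf 1\{|\langle v,x\rangle|>1\}$. The standard normal density exceeds $0.24$ on $[0,1]$, so the accuracy is at least
$$\tfrac12+0.24\big(1-(1+\lambda/2)^{-1/2}\big)\ge\tfrac12+\tfrac\lambda{20}.\qquad∎$$

### D.2 Proof of Statement 2

The protocol (1) already sends one bit per user, which gives the upper bound.

For the lower bound, it suffices to recover Lemma 5 with $\varepsilon=1$. When a user speaks, $\phi=1$ and $\phi'=q(o\mid\cdot)/Q_t(o)$, where $o$ takes two values. Since $q^2\le q$,
$$\kappa_t=\sum_{o:\,Q_t(o)>0}\frac{\mathbb E_{P_0}\,q(o\mid\cdot)^2}{Q_t(o)}-1\le1.$$
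The total cost is thus at most $n$.

In the spiked model, $dP_u/dP_0\ge(1+\lambda)^{-1/2}$, so $F_{\phi'}\ge(1+\lambda)^{-1/2}$. The score $\sigma_t=\nabla F_\delta/F_{\phi'}$ is conditionally centered as before. By Lemma 2,
$$\mathbb E\big[\|\sigma_t\|^2\mid u,\mathcal F_{t-1}\big]=\int\frac{\|\nabla F_\delta\|^2}{F_{\phi'}}\,d\nu_t\le\sqrt{1+\lambda}\;\Lambda^2\int D_1(\delta,u)\,d\nu_t.$$
The rest of Sections B.1 and B.2 applies unchanged. ∎
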